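# Fair Electricity Division in Equal Time Slots: A Threshold at Four Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scarce supply of electricity can be shared by connecting different sets of households at different times. Baghel, Ravsky and Segal-Halevi modelled schedules with equal time slots as *$k$-times bin-packing*. We ask how much fairness equal slots can cost when each household has a time-independent demand for each of $d$ resources, with $d$ fixed. Each of the $q$ slots may have its own downward-closed supply region, and the benchmark is an arbitrary fractional schedule.

For $d\le4$, there is always a schedule in which every household loses only $(\log q)^{O(1)}$ slots, whatever the number and sizes of the demands. This fails for every $d\ge5$. For $d=5$ the worst-case loss is $q^{1/15}$, up to polylogarithmic factors. The five-resource examples use unequal entitlements and non-convex regions that vary between slots. With six resources, the regions can be ordinary slot-dependent capacities.

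For $k$-times bin-packing with one fixed capacity vector, we bound the worst-case $k$ needed to come within an additive $\varepsilon$ of the egalitarian connection time. It is $\tilde\Theta(1/\varepsilon)$ for $d\le4$, and $\varepsilon^{-2+\Theta(1/d)}$ for large fixed $d$. Our upper bounds are existence results.

**Keywords:** fair division · electricity distribution · vector bin-packing · discrepancy · incidence bounds

## 1 Introduction

A power station that cannot serve all its $n$ households at once must serve them in turns. Baghel, Ravsky and Segal-Halevi [2] divide time into $q$ equal slots and connect every household in $k$ of them. Minimizing $q$ is their *$k$-times bin-packing* problem.

They prove that some $k\le 2^{-n}(n+1)^{(n+1)/2}$ attains the *egalitarian connection time*, the largest fraction of time that can be guaranteed to everyone. They also show that when watts are equalized instead of time, no bound in terms of $n$ exists. Both results concern exact fairness. They leave open how close to fairness a given number of slots can come.

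We study this question when a demand is a vector of $d$ non-negative numbers. Several natural constraints need $d>1$:

- A limit on apparent power, $\sqrt{P^2+Q^2}\le S$, involves the total active demand and the total reactive demand.
- A small overload probability under independent normal demands involves the total mean and the total variance.
- Limits on three phases and on one transformer involve four totals.

We also let the supply change between slots.

### 1.1 The loss of equal time slots (Section 4)

Suppose that the supply is $(3,3)$ and the demands are $(2,1)$, $(1,2)$ and $(1,1)$. Any two households fit together, so each can be connected for $2/3$ of the time. With four equal slots, each is entitled to $8/3$ slots, but some household receives at most $2$. We say that it *loses* $2/3$ of a slot.

In general, the entitlements may come from any schedule that is allowed to subdivide slots. This covers egalitarian time, egalitarian watts and their leximin refinements. Let $\Lambda_d(q)$ be the worst-case unavoidable loss of a household. Independent random rounding bounds the loss by $O(\sqrt{q\log n})$. Our main result is the following set of bounds, which do not depend on $n$.

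| Resources | $\Lambda_d(q)$, up to factors polylogarithmic in $q$ |
|---|---|
| $d\le4$ | $1$ |
| $d=5$ | $q^{1/15}$ |
| $d\ge6$ | between $q^{\frac{d-1}{2d}-\frac2{d+1}}$ and $q^{\frac{(d-1)(d-5)}{2d(d-3)}}$ |

Thus, for general supply regions, **the loss is polylogarithmic exactly when $d\le4$**. The upper bounds never exceed the supply and do not assume that demands are small.

The lower bounds use unequal entitlements, and give each slot a choice between two capacity vectors. With one additional resource, one capacity vector per slot suffices.

### 1.2 The $k$-times vector bin-packing problem (Section 5)

We then return to identical bins and equal entitlements. Let $K_d(\varepsilon)$ be the worst-case number of copies needed to come within an additive $\varepsilon$ of the egalitarian connection time. We prove that $K_d(\varepsilon)=\tilde\Theta(1/\varepsilon)$ for $d\le4$, and that $K_d(\varepsilon)=\varepsilon^{-2+\Theta(1/d)}$ for large fixed $d$.

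### 1.3 Why four resources?

In a fractional packing, each bin has a vector of resource prices, and a household is connected where its demand is cheap. A household is therefore a halfspace in the space of prices, and rounding causes the discrepancy of halfspaces.

This error can be repaired by trades in bins whose prices lie near the boundary of the halfspace. If such bins are found at distance $\delta$, repairing one unit of error costs about $\delta$ slots. If there are few such bins, an incidence bound forces the discrepancy itself to be small. For $d=4,5$ it is then about $\delta^{-(d^2-1)/(4d)}$ at most. This exponent is $15/16$ for $d=4$ and $6/5$ for $d=5$, so the total cost stays small only in the first case.

The two analytic lemmas are proved in the appendices.

## 2 Related Literature

**Electricity division.** Fair load shedding was studied by Oluwasuji, Malik, Zhang and Ramchurn [17]. The approximation guarantees in [2,3] concern one resource, and compare a packing with the best packing for the same $k$. Our benchmark is the fractional schedule.

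**Bin-packing.** For one resource and $k=1$, the additive gap of the configuration linear program is at most logarithmic [11], and was recently shown to be unbounded [18]. For vector packing, see [5]. These works count additional bins. We keep the bins fixed and count the copies that each item loses.

**Rounding with hard constraints.** When the feasible sets form a matroid, a loss below one slot is possible, even on every prefix of the schedule [16]. Logarithmic one-sided losses are known for colour classes in bipartite matchings and matroid intersections [4]. We know of no earlier polylogarithmic bound for two or more knapsack constraints.

**Discrepancy and incidences.** Halfspaces on $N$ points in $\mathbb R^d$ have worst-case discrepancy $\Theta(N^{(d-1)/(2d)})$ [1,15]. We use Gaussian steps in a subspace, as in [14], and the halving and determinant arguments of [13].

Our incidence lemma is an instance of the high-low method of Roth [19] and Guth, Solomon and Wang [9]. Cohen, Pohoata and Zakharov [7] use this method for Heilbronn's triangle problem, and describe a planar lattice example for which it is sharp. Our rational examples in Section 4.2 are of the same kind. Smoothing estimates for Radon transforms were applied to incidences in [8].

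## 3 Definitions and Notation

### 3.1 Electricity division with $d$ resources

The input consists of:

- a list $D$ of demands $a_1,\dots,a_n\in\mathbb R^d_{\ge0}$;
- for each slot $b\in[q]$, a nonempty *supply region* $S_b\subseteq\mathbb R^d_{\ge0}$, such that $0\le v'\le v\in S_b$ implies $v'\in S_b$.

Vectors are compared coordinatewise. A region of the form $\{v:0\le v\le S\}$ is a *box*.

Write $V(A)=\sum_{i\in A}a_i$. A set $A$ is a *configuration* of slot $b$ if $V(A)\in S_b$. A *schedule* chooses one configuration $A_b$ per slot. A *fractional schedule* chooses a probability distribution over configurations for each slot. It gives household $i$ an *entitlement* $p_i$, the expected number of slots containing $i$.

A schedule has *loss* at most $\Lambda\ge0$ if
$$|\{b:i\in A_b\}|\ge p_i-\Lambda\qquad\text{for every }i.$$
Let $\Lambda_d(q)$ be the least $\Lambda$ that is achievable for every fractional schedule of every instance with $d$ resources and at most $q$ slots.

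### 3.2 $k$-times vector bin-packing

Here all slots have the same box, and each demand fits in it. Let $OPT(D_k)$ be the least number of slots in which every household can be connected $k$ times. Let $r_{\max}$ be the largest $r$ such that some distribution over configurations contains every household with probability at least $r$. Then $k/OPT(D_k)\le r_{\max}$.

Let $K_d(\varepsilon)$ be the least $K$ such that every instance has some $k\le K$ with $k/OPT(D_k)\ge r_{\max}-\varepsilon$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$. A tilde hides polylogarithmic factors. We write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. For $d\ge4$, put
$$\theta_d=\max\Big\{\frac{d^2-1}{4d},\frac{d-3}2\Big\},\qquad \beta_d=\frac{d-1}{2d}\max\Big\{0,1-\frac1{\theta_d}\Big\},\qquad \alpha_d=\frac{d-1}{2d}-\frac2{d+1}.$$
Thus $\beta_4=0$ and $\alpha_5=\beta_5=1/15$. For $d\ge6$, $\beta_d$ is the upper exponent in the table. Put $\beta_d=0$ for $d<4$.

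## 4 On the Loss of Equal Time Slots

### 4.1 Upper bound

We need two lemmas. The first says that halfspaces with few points near their boundaries lie close to one subspace of low dimension. It is proved in Appendix A.

**Lemma 4.1.** *Let $d\ge4$, $y_1,\dots,y_N\in[0,1]^d$, $0<\delta\le1/2$, $F\ge0$ and $L\ge1$. Call $u\in[0,1]^d$ thin if $|u\cdot y_j-1|\le\delta$ for at most $F$ indices $j$. Let $\mathbf 1_u$ be the indicator vector of $\{j:u\cdot y_j\le1\}$. There is a subspace $W\subseteq\mathbb R^N$ of dimension at most $N/L$ such that every thin $u$ satisfies*
$$\operatorname{dist}_2(\mathbf 1_u,W)\lesssim L\log^3(1/\delta)\,\min\Big\{\sqrt{F/\delta}+\delta^{-\theta_d},\ N^{(d-1)/(2d)}\Big\}.$$

**Lemma 4.2 (Beck–Fiala rounding [6,12]).** *If every column of a real matrix $M$ has $\ell_1$-norm at most $t$, then every $z\in[0,1]^m$ has a rounding $z'\in\{0,1\}^m$ with $\|M(z'-z)\|_\infty\le t$.*

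**Theorem 4.3.** *For every fixed $d$, $\Lambda_d(q)=\tilde O(q^{\beta_d})$. In particular, $\Lambda_d(q)$ is at most polylogarithmic in $q$ for $d\le4$.*

*Proof.* Adding zero coordinates, we assume that $d\ge4$, and we write $\theta=\theta_d$ and $\beta=\beta_d$. The loss never exceeds $q$, so we may assume that $q$ is large. After a preliminary reduction, we repeat four steps:

1. Make most households divisible, at a small cost.
2. Repack them in a form that allows trades.
3. Select a few bins in which the trades will take place.
4. Move the probabilities towards $0$ and $1$, and repair the resulting errors by trades.

**Reduction to two options per slot.** It suffices to treat fractional schedules with two equally likely configurations per slot. Indeed, let $\Lambda'(q)$ be the worst-case loss for these. Approximate the probabilities of a general schedule by dyadic rationals, changing each entitlement by at most $1$.

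If every slot has a list of $2^{j+1}$ equally likely configurations, pair them and regard each pair as a slot. Rounding gives lists of length $2^j$, and lowers each entitlement by at most $2^{-j}\Lambda'(2^jq)$. Hence
$$\Lambda_d(q)\le1+\sum_{j\ge0}2^{-j}\Lambda'(2^jq).$$
Since $\beta<1$, it is enough to prove $\Lambda'(q)=\tilde O(q^\beta)$.

**The state.** Each slot now starts with two *options* $C$, each with a configuration $A_C$ and a mass $x_C=1/2$. The masses in a slot always sum to $1$. To *close* a slot is to delete one option and give its mass to the other. Closed slots are not changed again until the final rounding. The options of the remaining slots are *open*, and $N$ denotes their number.

We keep a set $H$ of *rigid* households. Each option has a set $R_C$ of wholly packed households, a vector $z_C\in[0,1]^n$ of fractionally packed ones, and a reserve $\kappa_C\in\mathbb R^d_{\ge0}$. The invariants are:

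- **(I1)** $z_{Ci}=0$ unless $a_i\le\kappa_C$ and $i\notin R_C$.
- **(I2)** $V(R_C)+\sum_i z_{Ci}a_i+(d+1)\kappa_C\le V(A_C)$.
- **(I3)** If $C$ is open, then $R_C\subseteq H$, $z_{Ci}=0$ for $i\in H$, and $x_C\ge1/q$.

The *level* of household $i$ is $\sum_Cx_C(\mathbf 1[i\in R_C]+z_{Ci})$. Initially $H=[n]$, $R_C=A_C$, $z=0$ and $\kappa=0$, so the level is $p_i$.

Put $\lambda=\ln q$ and $B=q^\beta\lambda^c$, where $c=c(d)$ is a large constant. We perform the following round while $N>B$. Within a round, $C$ ranges over open options.

**Step 1: releasing households.** Let $c_1=10d(d+1)$. For each resource $l$, scan $H$ in non-increasing order of $a_{i,l}$. An option is *unpaid* until it has deleted $d+1$ households in the current scan. On reaching $i$, delete it from $R_C$ for $c_1$ unpaid options that contain it, or for all of them if there are fewer. Mark $i$ if $c_1$ deletions were made.

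Each scan makes at most $(d+1)N$ deletions, so at most $N/10$ households are marked in total.

Suppose that an unmarked $i$ remains in $R_C$ after all scans. Then, for every $l$, option $C$ deleted $d+1$ households whose $l$-th demand is at least $a_{i,l}$. Let $\kappa'$ be the coordinatewise maximum of the demands of the unmarked members of $R_C$, or $0$ if there are none. The deletions freed at least $(d+1)\kappa'$.

Add $\kappa'$ to $\kappa_C$, and move the unmarked members of $R_C$ into $z_C$ with value $1$. Let $H$ be the set of marked households. The invariants hold, $|H|\le N/10$, and each level has fallen by at most $dc_1$.

**Step 2: repacking.** For $i\notin H$, define
$$\zeta_{Ci}=z_{Ci}(1-z_{Ci}),\qquad f_i=\sum_Cx_C\zeta_{Ci},\qquad U_i(z)=\sum_Cx_Cz_{Ci}+B\ln(B+f_i).$$
Each $U_i$ is concave. Let $z^0$ be the current packing. Replace it by a maximizer of $\sum_iU_i(z)$, subject to the invariants and to $U_i(z)\ge U_i(z^0)-1$ for every $i\notin H$. Since $f_i\le q/4$, each level falls by $O(B\lambda)$.

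The nonlinear constraints are strict at $z^0$, and the others are affine. So the Karush–Kuhn–Tucker conditions hold. Let $w_i-1\ge0$ be the multiplier of the constraint on $U_i$, and let $x_Cy_C\in\mathbb R^d_{\ge0}$ be the multiplier of (I2). Put
$$u_i=a_i/w_i,\qquad \delta_i=\frac B{B+f_i}\in[1/q,1].$$
The derivative of the Lagrangian in $z_{Ci}$ is $x_Cw_i\,[1+\delta_i(1-2z_{Ci})-u_i\cdot y_C]$. Therefore, whenever $a_i\le\kappa_C$,
$$z_{Ci}=\text{the point of }[0,1]\text{ nearest to }\ \frac12+\frac{1-u_i\cdot y_C}{2\delta_i}.\tag{1}$$

We will twice use the following count. A condition $\kappa_C\ge a$, together with at most two linear inequalities in $y_C$, defines one of only $N^{O(d)}$ subsets of options. This keeps our union bounds independent of $n$.

**Step 3: choosing where to trade.** Put each open option in a set $X$ independently with probability $1/(20d)$. With probability at least $1/2$, we have $|X|\le N/(10d)$.

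By (1), the sets $Z=\{C:\zeta_{Ci}>t\}$, over all $i\notin H$ and $t\ge0$, are among the subsets just counted. By Chernoff's bound, with high probability they all satisfy
$$x(Z\cap X)\ge x(Z)/(40d)-O(\lambda).$$
Fix an $X$ with both properties. Integrating over $t\in[0,1/4]$ gives
$$f_i^X:=\sum_{C\in X}x_C\zeta_{Ci}\ge \frac{f_i}{40d}-O(\lambda).$$
Call $i\notin H$ *flexible* if $f_i\ge B$. Every flexible household satisfies
$$f_i^X\ge\frac{f_i}{80d}\ge\frac B{160d\,\delta_i}.\tag{2}$$

**Step 4: moving the masses.** For $g\in\mathbb R^N$, let $e_i(g)=\sum_Cx_Cg_Cz_{Ci}$. Consider the linear equations
$$\begin{aligned}
\sum_{C\text{ in slot }b}x_Cg_C&=0&&\text{for each open slot }b,\\
\sum_{C:\,i\in R_C}x_Cg_C&=0&&\text{for }i\in H,\\
\sum_{i\text{ flexible}}\frac{e_i(g)\,\zeta_{Ci}}{f_i^X}\,a_i&=0&&\text{for }C\in X.
\end{aligned}\tag{3}$$
There are at most $N/2+N/10+N/10$ scalar equations. Put $\eta=1/(1000d)$.

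*Claim.* Some solution of (3) satisfies
$$\|g\|_\infty\le\eta,\qquad\sum_Cg_C\le0,\qquad\|g\|_2^2\ge\frac N{10\lambda^2},\qquad|e_i(g)|\le\frac{3\eta B}{\delta_i}\ \ \text{for all }i\notin H.\tag{4}$$

To prove the claim, let
$$T_i=\{C:\kappa_C\ge a_i,\ u_i\cdot y_C\le1\},\qquad O_i=\{C:\kappa_C\ge a_i,\ u_{i,l}\,y_{C,l}\le1\text{ for all }l\}.$$
Then $T_i\subseteq O_i$. By (1), $|z_{Ci}-\mathbf 1[C\in T_i]|\le2\zeta_{Ci}$. Also $f_i\le B/\delta_i$. So if $\|g\|_\infty\le\eta$, then $e_i(g)$ differs by at most $2\eta B/\delta_i$ from
$$\tilde e_i(g)=\sum_{C\in T_i}x_Cg_C.$$

Split the options into $O(\lambda)$ classes, each with masses in a dyadic interval $(m/2,m]$. Order each class by each of the $2d$ coordinates of $(\kappa_C,y_C)$. A *block* is an intersection of $2d$ dyadic intervals of ranks, one from each order. Every option lies in $O(\lambda^{2d})$ blocks. Every $O_i$ is a disjoint union of $O(\lambda^{2d+1})$ blocks.

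Within a block $Q$, divide each coordinate of $y_C$ by its maximum over $Q$, and multiply that coordinate of $u_i$ by the same maximum. If the maximum is zero, set both coordinates to zero. Scalar products are unchanged. When $Q\subseteq O_i$, the rescaled vectors lie in $[0,1]^d$.

For every block $Q$ and every power of two $\delta\in[1/(4q),1/2]$, apply Lemma 4.1 with
$$F=\frac{11B}{m\delta},\qquad L=\lambda^{2d+2}.$$
Require $(x_Cg_C)_{C\in Q}$ to be orthogonal to the resulting subspace. This adds $O(N/\lambda)\le N/10$ equations. Together with (3), they define a subspace $G$ of dimension at least $N/5$.

Fix $i\notin H$ and a block $Q\subseteq O_i$, and take $\delta\in(\delta_i/4,\delta_i/2]$. By (1), every $C\in Q$ with $|u_i\cdot y_C-1|\le\delta$ contributes at least $3m/32$ to $f_i$. Hence $u_i$ is thin. By Lemma 4.1, the linear form $\sum_{C\in T_i\cap Q}x_Cg_C$ has norm on $G$ at most
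$$\lambda^{O(1)}\min\Big\{\frac{\sqrt B}{\delta}+\delta^{-\theta},\ q^{(d-1)/(2d)}\Big\}\le\lambda^{O(1)}\,\frac{\sqrt B+q^\beta}{\delta}.$$
Here we used $\min\{\delta^{-\theta},q^{(d-1)/(2d)}\}\le q^\beta/\delta$. This is immediate if $\theta\le1$. Otherwise, take the geometric mean of the two terms with weights $1/\theta$ and $1-1/\theta$.

The exponent of $\lambda$ above does not depend on $c$, and $\sqrt B+q^\beta\le2B\lambda^{-c/2}$. Summing over the blocks of $O_i$, we see that for large $c$ the form $\tilde e_i$ has norm at most $B/\delta_i$ on $G$.

Let $g$ be $\lambda^{-1}$ times a standard Gaussian vector in $G$. There are only $N^{O(d)}$ distinct forms $\tilde e_i$. With high probability, each of them, and each coordinate form, has absolute value at most $O(\lambda^{-1/2})$ times its norm on $G$. Also $\|g\|_2^2\ge N/(10\lambda^2)$ with high probability. Replacing $g$ by $-g$ if necessary proves the claim.

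Now replace $x_C$ by $(1+g_C)x_C$. For $C\in X$ and flexible $i$, replace $z_{Ci}$ by
$$z_{Ci}-\frac{e_i(g)\,\zeta_{Ci}}{(1+g_C)f_i^X}.$$
By (2) and (4), $|e_i(g)|\le f_i^X/2$. So each entry changes by at most $\zeta_{Ci}$. It stays in $[0,1]$, and zero entries stay zero.

By (3), all loads and the levels of rigid households are unchanged. The level of a flexible household changes by $e_i(g)-e_i(g)=0$. Every other household has $\delta_i>1/2$ and loses at most $B$.

Finally, close every slot that has an option of mass below $1/q$ by deleting that option. This restores (I3) and lowers each level by at most $1$.

**The number of rounds.** Let $\Phi=\sum_{C\text{ open}}\ln(2qx_C)$. At the start of a round, $N\ln2\le\Phi\le N\ln(2q)$. Since $\ln(1+t)\le t-t^2/3$ for $|t|\le\eta$, Step 4 lowers $\Phi$ by at least
$$\frac N{30\lambda^2}\ge\frac{\Phi}{60\lambda^3}.$$
All terms remain positive after the move, so closing slots lowers $\Phi$ further. Hence $N\le B$ after $O(\lambda^4)$ rounds. Close the remaining slots arbitrarily. In total, each level has fallen by $O(B\lambda^5)$.

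**Final rounding.** Apply Lemma 4.2 to the nonzero entries $z_{Ci}$. Use one row for each household, with coefficients $1$. Use one row for each pair $(C,l)$ with $\kappa_{C,l}>0$, with coefficients $a_{i,l}/\kappa_{C,l}$. By (I1), every column has $\ell_1$-norm at most $d+1$, and resources with $\kappa_{C,l}=0$ are unaffected.

Each household loses at most $d+1$ further slots, and each load rises by at most $(d+1)\kappa_C$. By (I2), the final load is at most $V(A_C)$, so it lies in the supply region. ∎

### 4.2 Lower bound

We use halfspaces that have both high discrepancy and small denominators. The next lemma is proved in Appendix B.

**Lemma 4.4.** *Let $d\ge2$, let $N$ be large, and put $h=\lceil N^{1/(d+1)}\ln N\rceil$. There are vectors $u_1,\dots,u_N,y_1,\dots,y_N\in\mathbb Q^d_{\ge0}$, each with a common denominator at most $h$, and a set $J\subseteq[N]$ with the following property. For $C_j=\{i:u_i\cdot y_j\le1\}$ and every $\chi\in\{-1,1\}^J$,*
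$$\Big\|\sum_{j\in J}\chi_j\mathbf 1_{C_j}\Big\|_1\gtrsim N^{1+(d-1)/(2d)}.$$

**Theorem 4.5.** *For every fixed $d\ge5$, $\Lambda_d(q)=\Omega(q^{\alpha_d}/\log^2q)$, even if every supply region is a union of two boxes. With $d+1$ resources, the same bound holds when every region is a box. In both cases the regions depend on the slot, and the entitlements may be unequal.*

*Proof.* Apply Lemma 4.4 with $N=q$, and give household $i$ the demand $u_i$. If $i\notin C_j$, then $u_i\cdot y_j\ge1+h^{-2}$. Suppose that $V(A)\le V(C_j)$. Taking the scalar product with $y_j$ gives $(1+h^{-2})|A\setminus C_j|\le|C_j\setminus A|$. Equivalently,
$$|A\setminus C_j|\le h^2\big(|C_j|-|A|\big).\tag{5}$$

**Unions of two boxes.** If $|J|$ is odd, delete one index. This changes the norm in Lemma 4.4 by at most $N$. Sort $J$ by $|C_j|$ and pair consecutive indices. A pair $\{j,j'\}$ becomes a slot whose region is the union of the boxes below $V(C_j)$ and $V(C_{j'})$. The fractional schedule uses $C_j$ and $C_{j'}$ with probability $1/2$ each.

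Consider a schedule with loss at most $\Lambda$. Each slot selects one of its two indices $j$, and a set $A_j$ with $V(A_j)\le V(C_j)$. Put $\chi_j=1$ for selected indices and $\chi_j=-1$ for the others. Let $e=\frac12\sum_j\chi_j\mathbf 1_{C_j}$, so that $\sum_{\chi_j=1}\mathbf 1_{C_j}=p+e$.

The differences of cardinalities within pairs telescope, so $\sum_ie_i\le N$. Counting all connections, and then those of household $i$, gives
$$\sum_{\chi_j=1}\big(|C_j|-|A_j|\big)\le N(\Lambda+1),\qquad -e_i\le\Lambda+|\{j:\chi_j=1,\ i\in A_j\setminus C_j\}|.$$
By (5),
$$\|e\|_1=\sum_ie_i+2\sum_i\max\{0,-e_i\}\lesssim h^2N(\Lambda+1).$$
Lemma 4.4 now gives $\Lambda+1\gtrsim N^{(d-1)/(2d)}/h^2\gtrsim N^{\alpha_d}/\log^2N$. Since $\alpha_d>0$, the bound follows.

**Boxes.** Add one resource, and $N$ *fillers* that each demand one unit of it and nothing else. Add a *large* household, whose demand $a$ exceeds the total of all other demands in every resource. For each $j\in J$, make a slot with capacity $a+(V(C_j),N-|C_j|)$.

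With probability $1/2$, the fractional schedule connects everyone except the large household. Otherwise it connects the large household, the set $C_j$ and $N-|C_j|$ fillers.

Take a schedule with loss at most $\Lambda$. Let $\chi_j=1$ if slot $j$ contains the large household, and $\chi_j=-1$ otherwise. Let $A_j$ be the set of original households in slot $j$, and define $e$ as before. The guarantee for the large household gives $\sum_j\chi_j\ge-2\Lambda$. Counting the connections of fillers gives $\sum_ie_i\le N\Lambda$. Counting those of all $2N$ small households gives
$$\sum_{\chi_j=1}\big(|C_j|-|A_j|\big)\le2N\Lambda-\frac N2\sum_j\chi_j\le3N\Lambda.$$
Finally, $-e_i\le2\Lambda+|\{j:\chi_j=1,\ i\in A_j\setminus C_j\}|$ for each original household $i$. We conclude from (5) as before. ∎

## 5 On the Number of Copies in $k$-times Vector Bin-Packing

### 5.1 Upper bound

**Corollary 5.1.** *For fixed $d$, $K_d(\varepsilon)=\tilde O(\varepsilon^{-1/(1-\beta_d)})$. For $d\le4$, $K_d(\varepsilon)=\tilde\Theta(1/\varepsilon)$.*

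*Proof.* If $r_{\max}\le\varepsilon$, take $k=1$. Otherwise, use Theorem 4.3 to choose $q=\tilde O(\varepsilon^{-1/(1-\beta_d)})$ with $\Lambda_d(q)\le\varepsilon q$. Put an optimal distribution in each of $q$ slots and round. Every household is connected at least $k=\lceil(r_{\max}-\varepsilon)q\rceil$ times. So $OPT(D_k)\le q$ and $k\le q$.

For the lower bound, take one resource, $2j+1$ unit demands and supply $j+1$. Then $r_{\max}=\frac12+\frac1{4j+2}$. If $\varepsilon<\frac1{4j+2}$, the fraction $k/OPT(D_k)$ must lie in $(1/2,r_{\max}]$. This forces $OPT(D_k)\ge2j+1$, and hence $k>j$. ∎

### 5.2 Lower bound

Theorem 4.5 does not apply to identical bins and equal entitlements. For this case we use a different construction, with more resources.

**Theorem 5.2.** *For fixed $t\ge1$ and $d\ge25t+13$, $K_d(\varepsilon)=\Omega(\varepsilon^{-2t/(t+24)})$.*

Since $\beta_d=\frac12-\Theta(1/d)$, this theorem and Corollary 5.1 give $K_d(\varepsilon)=\varepsilon^{-2+\Theta(1/d)}$ for large fixed $d$.

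*Proof.* **Rigid sets.** Let $m$ be large. A *mode* is a vector $y\in\{0,\dots,m-1\}^t$. Put
$$\Psi(y)=(y_1,y_1^2,\dots,y_t,y_t^2),\qquad\mathcal W=\{-m^2,\dots,m^2\}^{2t},\qquad T=2tm^4.$$
Let $I$ consist of all $v=(w,s)$ with $w\in\mathcal W$, $s\in\mathbb Z+\frac12$ and $|s|<T$. Define
$$C_y=\{(w,s)\in I:s>w\cdot\Psi(y)\}.$$
Its complement is $-C_y$, so $|C_y|=n_0:=|I|/2$. Summing first over $s$ and then over $w$, and writing $Q=\sum_ww_1^2$, we get
$$\sum_{v\in C_y}v=\Big(-Q\Psi(y),\ \tfrac12\big(T^2|\mathcal W|-Q\|\Psi(y)\|_2^2\big)\Big).\tag{6}$$
Every coordinate of (6) is a sum of functions of the individual $y_j$.

For $C=\pm C_y$, say that $A\subseteq I$ *fits* $C$ if
$$\sum_{v\in A}(T\pm v_l)\le\sum_{v\in C}(T\pm v_l)\tag{7}$$
for both signs and all $l\le2t+1$. All coefficients are non-negative. These inequalities say that $\|\sum_Av-\sum_Cv\|_\infty\le T(n_0-|A|)$. The linear form $\pm(s-w\cdot\Psi(y))$ is at least $1/2$ on $C$ and at most $-1/2$ elsewhere. Therefore, if $A$ fits $C$,
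$$|A\triangle C|\lesssim m^6\,(n_0-|A|).\tag{8}$$

**The instance.** Let $\tau$ range over three permutations of the modes: the identity, addition of $1$ to $y_1$ modulo $m$, and the cyclic rotation of coordinates. The households are one copy of $I$ for each $\tau$, *switches* $\sigma_{j,c}$ for $j\in[t]$ and $0\le c<m$, and two households $Z_+$ and $Z_-$. The intended configurations are:

- Type $(+,y)$: the household $Z_+$, the switches $\sigma_{j,y_j}$, and $C_y$ in every copy.
- Type $(-,y)$: the household $Z_-$, the switches $\sigma_{j,c}$ with $c\ne y_j$, and $-C_{\tau y}$ in copy $\tau$.

Identify households with their indicator variables. The first $t+1$ resources impose
$$Z_++Z_-\le1,\qquad\sum_c\sigma_{j,c}+(m-2)Z_+\le m-1\quad(j\in[t]).\tag{9}$$
Call a slot *regular* if all of (9) are equalities. Its switches and $Z_\pm$ then agree with a unique type.

We add resources which ensure that, in a regular slot, the part of each copy fits its intended set. Fix a sign $\omega\in\{+,-\}$, a copy, and one of the inequalities (7). By (6), on types $(\omega,y)$ its right side is an affine function $r$ of the switches. The number of connected switches is constant on these types, so we can choose $r$ with non-positive coefficients. Impose
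$$\text{left side of (7)}\le r+\Gamma(1-Z_\omega),$$
with $\Gamma$ so large that this always holds when $Z_\omega=0$. After moving the variables to the left, this is a resource constraint with non-negative demands.

There are $t+1+12(2t+1)=25t+13$ resources. All intended configurations are feasible. Their uniform distribution contains every household with probability $1/2$, so $r_{\max}\ge1/2$.

**Short schedules.** Suppose that $q\le m^t/2$ slots connect everyone at least $(\frac12-\varepsilon)q$ times. The slacks in (9) are non-negative integers with average $O(m\varepsilon)$. So only an $O(m\varepsilon)$ fraction of the slots are irregular. Let $\mu(y)$ and $\nu(y)$ be the fractions of slots that are regular of types $(+,y)$ and $(-,y)$. The total mass $|\nu|$ is at least $\frac12-O(m\varepsilon)$.

Fix a copy $\tau$. Counting its connections shows that $n_0-|A|$ sums to $O(m\varepsilon n_0q)$ over the regular slots. By (8), these slots differ from their intended sets in $O(m^7\varepsilon n_0q)$ places altogether. The intended frequency of $v\in I$ is
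$$\pi(v)=\mu\{y:v\in C_y\}+\nu\{y:v\notin C_{\tau y}\}.$$
Thus $\max\{0,\frac12-\pi(v)\}$ has average $O(m^7\varepsilon)$ over $I$. The average of $\pi$ is at most $1/2$, so $|\pi(v)-\frac12|$ also has average $O(m^7\varepsilon)$.

Let $\gamma=\mu-\tau\nu$, where $\tau\nu$ is the image measure. For every integer $j$ with $|j|<T$,
$$\pi(w,j+\tfrac12)-\pi(w,j-\tfrac12)=\gamma\{y:w\cdot\Psi(y)=j\}.$$
Put $\hat\gamma(w)=\sum_y\gamma(y)\,\mathrm e\big(w\cdot\Psi(y)/(2m^2+1)\big)$. Summing over $j$ gives $\mathbb E|\hat\gamma|=O(m^{11}\varepsilon)$, where $w$ is uniform in $\mathcal W$.

By orthogonality, $\mathbb E|\hat\gamma|^2=\|\gamma\|_2^2$. Moreover, if $\Psi(y)+\Psi(y')\equiv\Psi(z)+\Psi(z')$ modulo $2m^2+1$, then $\{y_j,y_j'\}=\{z_j,z_j'\}$ for every $j$. Applying Cauchy–Schwarz to each of the $2^t$ patterns of swaps gives $\mathbb E|\hat\gamma|^4\le2^t\|\gamma\|_2^4$. By Hölder's inequality,
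$$\|\mu-\tau\nu\|_2\le2^{t/2}\,\mathbb E|\hat\gamma|=O(m^{11}\varepsilon).$$

This holds for all three $\tau$, including the identity, so $\|\nu-\tau\nu\|_2=O(m^{11}\varepsilon)$. Every translation of $\mathbb Z_m^t$ is a product of at most $tm$ of our permutations. Averaging over translations, $\nu$ is within distance $O(m^{12}\varepsilon)$ of the constant function $|\nu|m^{-t}$.

But $\nu$ vanishes on at least half of the modes, so this distance is at least $|\nu|m^{-t/2}/\sqrt2$. Either $\varepsilon\gtrsim1/m$ or $|\nu|\ge1/4$. In both cases, $\varepsilon\ge c_t\,m^{-t/2-12}$ for a constant $c_t>0$.

Given a small $\varepsilon$, choose the largest $m$ that violates this inequality. If $k/OPT(D_k)\ge r_{\max}-\varepsilon$, then $OPT(D_k)>m^t/2$. Hence $k>m^t/8\gtrsim\varepsilon^{-2t/(t+24)}$. ∎

## 6 Conclusion and Future Directions

With at most four resources and time-independent demands, $q$ equal slots can give every household its fractional share of time up to $\tilde O(1/q)$. For general supply regions, this is impossible with five resources. Several questions remain open.

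1. What is the exponent of $\Lambda_d(q)$ for $d\ge6$? We conjecture that it is $\alpha_d$.
2. If all regions are boxes, is the loss polylogarithmic for $d=5$?
3. What is the least $d$ for which $K_d(\varepsilon)$ is not $\tilde O(1/\varepsilon)$? Our bounds place it between $5$ and $638$.
4. Our powers of the logarithm are large, and we have not analysed running time. Is there a practical algorithm with a comparable guarantee?

## References

1. R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10 (1990).
2. D. K. Baghel, A. Ravsky, E. Segal-Halevi. Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812 (2026).
3. D. K. Baghel. On the upper bound of the generalization of FFD to solve $q$BP for some special cases. arXiv:2607.10731 (2026).
4. S. Balasubramanian, B. Kalyanasundaram, M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190 (2026).
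5. N. Bansal, M. Eliáš, A. Khan. Improved approximation for vector bin packing. *SODA* (2016).
6. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981).
7. A. Cohen, C. Pohoata, D. Zakharov. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253 (2023).
8. S. Eswarathasan, A. Iosevich, K. Taylor. Fourier integral operators, fractal sets, and the regular value theorem. *Adv. Math.* 228 (2011).
9. L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29 (2019).
10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69 (1995).
11. R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA* (2017).
12. R. Karp, F. Leighton, R. Rivest, C. Thompson, U. Vazirani, V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2 (1987).
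13. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7 (1986).
14. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015).
15. J. Matoušek. *Geometric Discrepancy*. Springer (1999).
16. M. Mendoza-Cadena, A. Merino, M. A. Nielsen, K. Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826 (2026).
17. O. I. Oluwasuji, O. Malik, J. Zhang, S. D. Ramchurn. Solving the fair electric load shedding problem in developing countries. *Auton. Agents Multi-Agent Syst.* 34 (2020).
18. OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math (2026).
19. K. F. Roth. On a problem of Heilbronn, II. *Proc. London Math. Soc.* 25 (1972).

## Appendix A: Halfspaces with Few Points Near the Boundary

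Let $d\ge4$ and $\Omega=[0,d]^d$. For $u=(u',u_d)$ and $y=(y',y_d)$ in $\Omega$, put
$$\varphi(u,y)=u'\cdot y'+y_d-u_d.$$
Fix $K=K(d)\ge1$ such that $|\varphi|\le K$ on $\Omega^2$, and such that moving both arguments by at most $2s$ in $\ell_\infty$ changes $\varphi$ by at most $Ks$. A set is *$s$-sparse* if it has at most one point in each half-open cell of the grid $s\mathbb Z^d$.

**Lemma A.1.** *Let $U,Y\subseteq\Omega$ be $s$-sparse, and let $0<\delta\le s\le1$. Let $I(r)$ count the pairs in $U\times Y$ with $|\varphi|\le r$. Then*
$$I(Ks)\lesssim\delta^{-1}I(\delta)+\delta^{-2\theta_d}\log(2/\delta)\,(|U|+|Y|).$$

*Proof.* Fix an even smooth function $\psi$ with $\mathbf 1_{[-1/2,1/2]}\le\psi\le\mathbf 1_{[-1,1]}$. Put $\psi_r(x)=\psi(x/r)/r$ and $g=\psi_{2Ks}-\psi_\delta$. Then
$$\frac{I(Ks)}{2Ks}\le\frac{I(\delta)}\delta+\Big|\sum_{u,y}g(\varphi(u,y))\Big|.$$

Write $g=\sum_\ell g_\ell$ over $\ell=1,2,4,\dots$. Here $\hat g_1$ is the restriction of $\hat g$ to $|\rho|\le1$, and for $\ell\ge2$, $\hat g_\ell$ is its restriction to $\ell/2<|\rho|\le\ell$. Since $\hat\psi$ is smooth, even and rapidly decreasing,
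$$|\hat g_\ell|\lesssim b_\ell:=\min\{(s\ell)^2,\ 1,\ (\delta\ell)^{-d-1}\}.$$
A cube of side $1/\ell$ contains $O(m_\ell)$ points of $U$ or of $Y$, where $m_\ell=\max\{1,(s\ell)^{-d}\}$. We claim that
$$\Big|\sum_{u,y}g_\ell(\varphi(u,y))\Big|\lesssim b_\ell\,m_\ell\,\ell^{(d+1)/2}\sqrt{|U||Y|}.\tag{10}$$

For $\ell=1$, this follows from $|g_1|\lesssim b_1$ and $|U|,|Y|\lesssim m_1$. For $\ell\ge2$, let $E(\xi)=\sum_{y\in Y}\mathrm e(\xi\cdot y)$ and
$$T(u)=\sum_yg_\ell(\varphi(u,y))=\int\hat g_\ell(\rho)\,\mathrm e(-\rho u_d)\,E\big(\rho(u',1)\big)\,d\rho.$$
Apply Plancherel's theorem in $u_d$, and substitute $\xi=\rho(u',1)$, whose Jacobian is $|\rho|^{d-1}$. Since $|\xi|\lesssim\ell$ on the domain of integration,
$$\int_\Omega|T|^2\lesssim b_\ell^2\,\ell^{1-d}\int e^{-\pi|\xi|^2/\ell^2}|E(\xi)|^2\,d\xi=b_\ell^2\,\ell\sum_{y,z\in Y}e^{-\pi\ell^2|y-z|^2}\lesssim b_\ell^2\,\ell\,m_\ell|Y|.$$
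The same bound holds for $\ell^{-|\alpha|}\partial^\alpha T$, for all $\alpha\in\{0,1\}^d$. Indeed, each derivative multiplies $\hat g_\ell$ by $O(\ell)$ and the terms of $E$ by bounded coefficients.

On a cube $Q$ of side $1/\ell$, the fundamental theorem of calculus in each variable gives
$$\sup_Q|T|^2\lesssim\ell^d\sum_{\alpha\in\{0,1\}^d}\int_Q|\ell^{-|\alpha|}\partial^\alpha T|^2.$$
Summing over the cubes that tile $\Omega$ yields $\sum_{u\in U}|T(u)|^2\lesssim b_\ell^2m_\ell^2\ell^{d+1}|Y|$. Cauchy–Schwarz proves (10).

For $\ell\le1/s$, the coefficient in (10) is at most $s^{2-d}\ell^{(5-d)/2}\le s^{2-d}+s^{-(d+1)/2}$. The coefficients for $\ell>1/s$ sum to $O(\delta^{-(d+1)/2})$. Therefore
$$I(Ks)\lesssim\delta^{-1}I(\delta)+\log(2/\delta)\big(s\,\delta^{-(d+1)/2}+s^{3-d}\big)\sqrt{|U||Y|}.$$
Sparsity also gives $I(Ks)\lesssim s^{1-d}|U|$. The lemma follows by taking the better of these two bounds, because
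$$\min\{s^{1-d},\ s\,\delta^{-(d+1)/2}\}\le\delta^{-(d^2-1)/(2d)}\qquad\text{and}\qquad s^{3-d}\le\delta^{-(d-3)}.\qquad∎$$

*Proof of Lemma 4.1.* If $N=O(L)$, take $W=\{0\}$. Otherwise we construct a subspace for each term of the minimum, and use the better one.

**The second term.** We use Haussler's packing lemma [10,15]. For $1\le r\le N$, a family of halfspace indicators on $N$ points with pairwise Hamming distances above $r$ has at most $c_d(N/r)^d$ members. Take $r=N(c_dL/N)^{1/d}$, and let $W$ be the span of a maximal such family. Then $\dim W\le N/L$, and every $\mathbf 1_u$ is within $\sqrt r$ of $W$.

**The first term.** Put the all-ones vector in $W$. This handles $\|u\|_\infty\le1/d$. Split the other thin vectors into $d$ families according to their largest coordinate, and treat each family separately.

If the largest coordinate is $u_d$, replace $u$ by the parameter $(u'/u_d,1/u_d)\in\Omega$. The halfspace becomes $\varphi(u,y)\le0$, and at most $F$ points satisfy $|\varphi(u,y)|\le\delta$.

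Let $s_0$ be the largest power of two with $Ks_0\le\delta$. For each dyadic $s\in[s_0,1]$, choose one representative thin parameter in each $s$-cell that contains one. Likewise choose one representative point in each $s$-cell that contains a point. Denote the representatives of the cells of $u$ and $y_j$ by $u^s$ and $y_j^s$. Let $v_u^s$ be the indicator of $\{j:\varphi(u^s,y_j^s)\le0\}$, and put $v_u^2=0$. Then
$$\mathbf 1_u=(\mathbf 1_u-v_u^{s_0})+\sum_{s}(v_u^s-v_u^{2s}).$$

The first summand is supported where $|\varphi(u,y_j)|\le\delta$, so its norm is at most $\sqrt F$. The difference $v_u^s-v_u^{2s}$ depends only on $u^s$. It is a combination, with coefficients in $\{0,\pm1\}$, of the indicators of the point cells with $|\varphi(u^s,y^s)|\le Ks$. Call these cells the *neighbours* of $u^s$.

Apply Lemma A.1 with $s_0$ in place of $\delta$. Any set $U'$ of representatives at scale $s$ has at most $\Delta(|U'|+N)$ neighbours, counted with multiplicity, where
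$$\Delta=O\big(F/\delta+\delta^{-2\theta_d}\log(1/\delta)\big).$$
For $M\ge1$, it follows that at most $N/M$ representatives have more than $2\Delta M$ neighbours. Put their difference vectors in $W$. Also put in $W$ the indicators of the at most $N/M$ cells that contain more than $M$ points. Every difference vector is now within $M\sqrt{2\Delta}$ of $W$.

There are $O(\log(1/\delta))$ scales. Taking $M$ to be a large constant times $L\log(1/\delta)$ gives $\dim W\le N/L$. Summing the distances over the scales gives the stated bound. ∎

## Appendix B: Rational Halfspaces with High Discrepancy

*Proof of Lemma 4.4.* **Singular values.** Let $\mathcal K:L^2([1,2]^d)\to L^2([0,1]^d)$ be the operator with kernel $\mathbf 1[u\cdot y\le1]$. We first show that its singular values satisfy
$$\sigma_j(\mathcal K)\gtrsim j^{-(d+1)/(2d)}.\tag{11}$$
This is a spectral form of the classical lower bound for halfspaces [1,15].

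Let $\mathcal F$ be the space of functions of mean zero on $[1,2]^d$ that are constant on each of its $m^d$ equal subcubes. For $f\in\mathcal F$, Parseval's identity gives
$$\int_{[-m/2,m/2]^d}|\hat f|^2\ge(2/\pi)^{2d}\|f\|_2^2.$$
Plancherel's theorem in $t$ then gives
$$Q(f):=\int_{S^{d-1}}\int_{\mathbb R}\Big|\int_{\omega\cdot y\le t}f(y)\,dy\Big|^2dt\,d\omega=\frac1{2\pi^2}\int\frac{|\hat f(\xi)|^2}{|\xi|^{d+1}}\,d\xi\ge c_d\,m^{-d-1}\|f\|_2^2.$$

Split $Q$ into $2^d$ forms according to the orthant of $\omega$. Reflections of the cube show that these forms have the same eigenvalues on $\mathcal F$. Each has at least $2^{-d}(m^d-1)$ eigenvalues that are at least $2^{-d}c_dm^{-d-1}$. Otherwise, some nonzero $f$ would be orthogonal to all the corresponding eigenvectors of all the forms, and would violate the bound on $Q$.

For $\omega\ge0$, the integrand vanishes unless $\|\omega\|_1\le t\le2\|\omega\|_1$. The substitution $u=\omega/t$ therefore bounds the form of the positive orthant by $O(\|\mathcal Kf\|_2^2)$. This proves (11).

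**Rational approximation.** By Dirichlet's theorem, each $v\in[0,2]^d$ has an integer $1\le r\le h$ such that $rv$ is within $h^{-1/d}$ of $\mathbb Z^d$ in $\ell_\infty$. Take the least such $r$, and let $\bar v\ge0$ be the nearest point of $r^{-1}\mathbb Z^d$. The vectors with a given $r$ form a set of measure $O(1/h)$. Hence
$$\int_{[0,2]^d}\|v-\bar v\|_\infty\,dv\lesssim h^{-1-1/d}\ln h=o(N^{-1/d}).$$

Let $\bar{\mathcal K}$ have kernel $\mathbf 1[\bar u\cdot\bar y\le1]$. The two kernels differ only where
$$|u\cdot y-1|\lesssim\max\{\|u-\bar u\|_\infty,\|y-\bar y\|_\infty\}.$$
With either variable fixed, the set where $|u\cdot y-1|\le t$ has measure $O(t)$. So the squared Hilbert–Schmidt norm of $\mathcal K-\bar{\mathcal K}$ is $o(N^{-1/d})$. By Weyl's inequality and (11),
$$\sigma_N(\bar{\mathcal K})\ge\sigma_{2N}(\mathcal K)-\frac{\|\mathcal K-\bar{\mathcal K}\|_{HS}}{\sqrt N}\gtrsim N^{-(d+1)/(2d)}.$$

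**A large determinant.** The nonzero singular values of $\bar{\mathcal K}$ are those of the finite matrix with entries $\sqrt{\mu_u\nu_y}\,\mathbf 1[u\cdot y\le1]$. Here $\mu$ and $\nu$ are the distributions of the rounded vectors. By the Cauchy–Binet formula, the squares of its $N\times N$ minors sum to at least $\sigma_N(\bar{\mathcal K})^{2N}$.

The products of $N$ distinct entries of a probability vector sum to at most $1/N!$. Hence some rounded vectors $u_1,\dots,u_N,y_1,\dots,y_N$ give a matrix $M_{ij}=\mathbf 1[u_i\cdot y_j\le1]$ with
$$|\det M|^{1/N}\ge(N!)^{1/N}\sigma_N(\bar{\mathcal K})\gtrsim N^{(d-1)/(2d)}.$$

**Discrepancy.** We finish with the argument of [13], in the $\ell_1$-norm. Let $T$ be the maximum, over sets $J$ of columns of $M$, of the least $\ell_1$-norm of a signed sum of those columns.

Round a dyadic vector $x$ one binary digit at a time, using the best signs at each step. This gives an integer vector $z$ with $\|M(x-z)\|_1\le T$. By density and compactness, the integer translates of $\{x:\|Mx\|_1\le T\}$ cover $\mathbb R^N$. The volume of this set is $(2T)^N/(N!\,|\det M|)$, and it must be at least $1$. Thus
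$$T\gtrsim N|\det M|^{1/N}\gtrsim N^{1+(d-1)/(2d)}.$$
A set $J$ attaining $T$ proves the lemma. ∎
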